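# The Limits of Feature Weighting in Case-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

To measure how much a case-based learner can gain from the weights in its similarity measure, Griffiths and Bridge studied $CB2$, a learner which is told the relevant features of a monomial and weights them equally. We determine the greatest possible gain, up to a constant factor, for every non-constant boolean target. The setting is theirs: examples are free of noise, all cases are kept, and a single nearest neighbour decides the classification.

For $\epsilon\le 1/32$ and $\delta\le 1/3$, the least distribution-free sample complexity is $\Theta((\Lambda+\ln\frac1\delta)/\epsilon)$, where $\Lambda$ is the size of the smallest decision tree for the target that reads the features in a fixed order and skips none. It is attained by *lexicographic* weights, which are distinct powers of two. The lower bound also covers non-additive measures, provided that similarity depends only on the set of mismatches among some chosen features and falls strictly as that set grows.

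Thus $CB2$ is exponentially far from optimal. For $k$-literal monomials and fixed $\epsilon,\delta$, the best $b$-bit weights need $k\,2^{\Theta(k/b)}$ examples, up to constant factors, and $CB2$ is the case $b=1$. Over all targets on $N$ features, the worst loss caused by $b$-bit weights is a factor $2^{(1+o(1))(N/b)\log_2(N/b)}$ when $\log N\ll b\ll N$. Finally, under the uniform distribution, lexicographic weights remain optimal up to an arbitrarily small power of the sample size, a factor $\ln\frac1\epsilon$, and a constant factor in the error which depends on that power.

## 1 Introduction

This paper concerns the limits of feature weighting as a source of inductive bias. Griffiths and Bridge [GB95] model a case-based classifier as a pair $\langle CB,\sigma\rangle$ and analyse it in the PAC framework. Their learner $CB2$ has weight 1 on the $k$ relevant features of a monomial and weight 0 elsewhere. They bound its sample complexity by $\frac{2^k}{\epsilon}\ln\frac{2^k}{\delta}$, and offer it as an indication of the most that adjusting weights can achieve. We show that exponential growth in $k$ is unavoidable for $CB2$, but that other weights reduce the growth to linear. This is one instance of a general fact. *Replacing any weights by distinct powers of two, in the same order, never increases the distribution-free sample complexity of a boolean target by more than a constant factor* (Theorem 4.3, for $\epsilon\le1/32$ and $\delta\le1/3$).

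Griffiths and Bridge later analysed the weight-learning algorithm VS-CBR of Wess and Globig [WG94] in [GB97a], and considered measures that are optimal for a prior over targets in [GB97b]. Comparisons between weighting schemes have otherwise been largely empirical [WAM97] [KLY97]. Fixed-order trees have been related to case-based learning by Langley and Sage [LS94], and used to approximate weighted retrieval in IGTree [DBW97]. To our knowledge, their size has not previously been shown to give a lower bound for every choice of weights. A separate line of work counts the prototypes needed to *represent* a boolean function [HLT20] [DPR24] [Ant26]. There the prototypes are chosen, whereas here they are sampled.

Sections 2 and 3 give the definitions and two tools for bounding sample complexity. Section 4 identifies the best measure for each target and shows how its order can be learnt. Section 5 establishes the cost of restricting the range of the weights. Section 6 treats the uniform distribution, and §7 draws conclusions.

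## 2 Definitions

As in [GB95], $D_N=\{0,1\}^N$ is the example space, $B_N$ is the set of boolean functions on $D_N$, and $M_{N,k}$ is the set of monomials with exactly $k$ literals. A vector is identified with the set of features on which it has value 1. Thus $x\oplus y$ is the set of features on which $x$ and $y$ differ. A feature is *relevant* to $t\in B_N$ if changing that feature alone can change the value of $t$.

We write $\log$ for $\log_2$ and $H_2$ for the binary entropy function. For a weight vector $w$ we write $w(A)=\sum_{i\in A}w_i$.

### 2.1 PAC Learning

A training sample consists of $m$ independent draws from a distribution $\mu$ on $D_N$, labelled by the target $t$. The error of an hypothesis $h$ is $\mu\{x: h(x)\ne t(x)\}$.

**Definition 2.1 Sample Complexity on a Target.** *The sample complexity of a learner on $t$ is the least $m$ such that, for every $\mu$, the hypothesis inferred from $m$ examples has error $<\epsilon$ with probability $>1-\delta$. It is infinite if there is no such $m$.*

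**Throughout, targets are non-constant, $0<\epsilon\le1/32$ and $0<\delta\le1/3$.** Our upper bounds hold for every larger sample size, and our lower bounds exclude every smaller one. No assumption is therefore needed that learning curves are monotone.

## 3 Case-Based Representation and Similarity Measures

The function $h_{\langle CB,\sigma\rangle}$ has value 1 at $x$ exactly when some positive exemplar in $CB$ is strictly more similar to $x$ than every negative exemplar is. Ties are thus resolved negatively. The learner $CB1(\sigma)$ stores its whole sample as $CB$ and outputs $h_{\langle CB,\sigma\rangle}$. Its sample complexity on $t$ is denoted $m(\sigma,t)$.

Only comparisons between similarities matter. We therefore describe a measure by a distance $d$, where a smaller distance means a greater similarity. The *weighted feature sum* $\sigma_w$, for non-negative weights that are not all zero, has distance $w(x\oplus y)$. The learner $CB2$ is $CB1(\sigma_w)$ with $w$ the indicator vector of the relevant features.

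**Definition 3.1 Monotone Measure.** *A measure is monotone if its distance has the form*
$$d(x,y)=g((x\oplus y)\cap R),$$
*where $R$ is a set of* active *features and $g(A)<g(B)$ whenever $A\subsetneq B\subseteq R$. An order of the features is* induced *by the measure if it lists the active features first, in non-increasing order of $g(\{i\})$.*

Every weighted feature sum is monotone, with $R$ the set of features of positive weight. The definition also allows interactions between features, and does not require the triangle inequality.

**Definition 3.2 Lexicographic Measure $\lambda_\pi$.** *For an order $\pi$ of the features, $\lambda_\pi$ is the weighted feature sum which gives weight $2^{N-j}$ to the $j$-th feature in $\pi$.*

Under $\lambda_\pi$, one mismatch outweighs all later mismatches together. Such weights are familiar as 'non-compensatory' weights in the study of decision heuristics [MH02].

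**Proposition 3.1** *If a feature relevant to $t$ is inactive in a monotone measure $\sigma$, then $m(\sigma,t)=\infty$.*

**Proof:** Let $\mu$ be uniform on two oppositely labelled points which differ only on that feature. Every hypothesis gives them the same value, and so has error $1/2$. □

Our upper bounds combine the covering argument of [AA91] and [GB95, §5.4] with the counting argument of [BEHW87].

**Definition 3.3 Safe Partition.** *A partition of $D_N$ into cells is safe for $\sigma$ and $t$ if, for every case-base $CB\subseteq t$, each point whose cell contains an exemplar is classified correctly.*

**Proposition 3.2** *If there is a safe partition with at most $K$ cells, then*
$$m(\sigma,t)\le\left\lceil \frac{K+\ln(1/\delta)}{\epsilon}\right\rceil .$$

**Proof:** If the error is at least $\epsilon$, then the sample misses some union of cells of probability at least $\epsilon$. There are at most $2^K$ unions. The event therefore has probability at most $2^Ke^{-\epsilon m}$, which is less than $\delta$ from the stated size onwards. □

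For lower bounds we use points which are misclassified until they are themselves stored. The effect of an adjacent exemplar with the opposite label appears in the treatment of parity in [HLT20], and in [Ant26, Prop. 4.1]. The device of making the difficult points rare comes from [EHKV89].

**Definition 3.4 Trap.** *A trap of size $n$ for $\sigma$ and $t$ is a set $P$ of $n$ points, called* probes*, which share a label $c$. Each $x\in P$ must have an* anchor *$a(x)$ with label $1-c$ such that*
$$d(x,a(x))\le d(x,y)\qquad\text{for all }y\in P\setminus\{x\}.$$
*If $c=0$, these inequalities must be strict. Anchors need not be distinct.*

**Proposition 3.3** *If there is a trap of size $n\ge1$, then*
$$m(\sigma,t)>\frac1\epsilon\max\left\{\frac n{32},\ \frac12\ln\frac1\delta\right\}.$$

**Proof:** **a) Confidence term.** Give probability $\epsilon$ to a positive point and $1-\epsilon$ to a negative point. If the positive point is not drawn, the hypothesis is identically 0 and has error $\epsilon$. For $0\le m\le\frac1{2\epsilon}\ln\frac1\delta$, this has probability $(1-\epsilon)^m\ge e^{-2\epsilon m}\ge\delta$.

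**b) Trap term.** Let $1\le m\le n/(32\epsilon)$. Keep $n'=\min(n,m)$ of the probes, and put $\eta=n'/(8m)$. To draw an example, choose one of these probes $x$ uniformly, then output $x$ with probability $\eta$ and $a(x)$ otherwise.

Suppose that $x$ is chosen at least once but is never output. Then $a(x)$ is stored, and every stored exemplar with label $c$ is a probe other than $x$. By Definition 3.4, $x$ is misclassified. This event has probability
$$\left(1-\frac\eta{n'}\right)^m-\left(1-\frac1{n'}\right)^m\ \ge\ \frac78-\frac1e\ >\ \frac12 .$$
Let $Y$ be the fraction of the $n'$ probes that are misclassified. Then
$$\tfrac12\le \mathbb E\,Y\le\tfrac14+\tfrac34\Pr[Y\ge\tfrac14].$$
With probability at least $1/3\ge\delta$, the error is therefore at least $\eta/4=n'/(32m)\ge\epsilon$. □

## 4 Case-Based Learning with Unrestricted Weights

Let $m^*(t)$ be the minimum of $m(\sigma,t)$ over all monotone measures. As with $CB2$, the measure may be chosen with full knowledge of $t$. We first determine $m^*(t)$ (§4.1), and then remove the need for that knowledge (§4.2).

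### 4.1 Sample Complexity of the Best Monotone Measure

**Definition 4.1 Ordered Tree of a Concept.** *Fix an order $\pi$. A* prefix *of length $j$ assigns values to the first $j$ features, and is identified with the subcube of its extensions. It is* mixed *if $t$ takes both values on it. A* leaf *is a prefix which is not mixed but whose parent is mixed. The number of leaves is $\Lambda_\pi(t)$, and $\Lambda(t)=\min_\pi\Lambda_\pi(t)$.*

These are the leaves of the tree which reads the features in order and stops when the value of $t$ is determined. They partition $D_N$, and their number is one more than the number of mixed prefixes.

The upper bound is stated in a form that will also serve in §5. The case $s=1$ is the measure $\lambda_\pi$.

**Proposition 4.1** *Divide the order $\pi$ into $L=\lceil N/s\rceil$ consecutive blocks of $s$ features, the last possibly shorter. Give each feature in block $\ell$ the weight $(s+1)^{L-\ell}$. Then there is a safe partition with at most $2^{s-1}\Lambda_\pi(t)$ cells.*

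**Proof:** Extend each leaf, in all possible ways, to the end of the block in which it stops. This gives at most $2^{s-1}$ cells per leaf, and $t$ is constant on each.

Take $x$ in a cell which ends with block $\ell$. Every point of that cell is within distance
$$s\sum_{i=0}^{L-\ell-1}(s+1)^i=(s+1)^{L-\ell}-1$$
of $x$. Every point outside it is at distance at least $(s+1)^{L-\ell}$. If the cell contains an exemplar, it therefore contains all the nearest exemplars to $x$. □

The same leaves give a trap for every monotone measure that induces the order.

**Proposition 4.2** *Let $\sigma$ be a monotone measure in which all features relevant to $t$ are active, and let $\pi$ be induced by $\sigma$. Then there is a trap of size at least $\Lambda_\pi(t)/3$.*

**Proof:** Number the features according to $\pi$. Every leaf has length at most $|R|$, since the active features determine $t$.

Take a leaf $v$ with length $j$ and label $c$. Its parent is mixed, so its sibling contains a point $a_v$ with label $1-c$. We may take $a_v$ to be 0 on all inactive features. Let $x_v$ be $a_v$ with feature $j$ changed. Then $x_v$ lies in $v$, and $d(x_v,a_v)=g(\{j\})$.

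For any other leaf $v'$, the point $x_{v'}$ lies outside $v$. It therefore differs from $x_v$ on some feature $i\le j$, and
$$d(x_v,x_{v'})\ \ge\ g(\{i\})\ \ge\ g(\{j\})\ =\ d(x_v,a_v). \tag{1}$$
Hence the points $x_v$ of the positive leaves form a trap.

Divide the points $x_v$ of the negative leaves according to the parity of $|x_v|$, and keep the larger class. Any two of the retained points differ on at least two active features. The first inequality in (1) is then strict, so these points also form a trap.

If there are $\Lambda^1$ positive and $\Lambda^0$ negative leaves, one of the two traps has size at least $\max(\Lambda^1,\Lambda^0/2)\ge\Lambda_\pi(t)/3$. □

Hence:

**Theorem 4.3 Optimality of Lexicographic Weights.** *Let $\sigma$ be a monotone measure and let $\pi$ be any order induced by $\sigma$. For every non-constant $t\in B_N$, $\epsilon\le1/32$ and $\delta\le1/3$,*
$$m(\lambda_\pi,t)\ \le\ \left\lceil\frac{\Lambda_\pi(t)+\ln(1/\delta)}{\epsilon}\right\rceil\ \le\ 98\,m(\sigma,t).$$

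**Proof:** The first inequality follows from Propositions 3.2 and 4.1. For the second, Proposition 3.1 allows us to assume that all relevant features are active. Propositions 3.3 and 4.2 then give
$$96\,m(\sigma,t)>\frac{\Lambda_\pi(t)}\epsilon\qquad\text{and}\qquad 2\,m(\sigma,t)>\frac{\ln(1/\delta)}\epsilon .$$
Add these inequalities, and note that $98\,m(\sigma,t)$ is an integer or infinite. □

The order $\pi$ depends only on $\sigma$, so a single lexicographic measure competes with $\sigma$ on all targets at once. The comparison is between worst cases over $\mu$, and the worst distribution may differ between the two measures.

**Corollary 4.4 Maximum Contribution of Feature Weighting.**
$$m^*(t)=\Theta\!\left(\frac{\Lambda(t)+\ln(1/\delta)}{\epsilon}\right),$$
*with absolute constants. The same holds if the minimum is taken only over weighted feature sums.*

It is now easy to find simple concepts for which no weighting is adequate. The *influence* of a feature is the probability that changing it at a uniformly random point changes $t$.

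**Proposition 4.5** *If $t$ has $k$ relevant features, each of influence at least $\alpha$, then $\Lambda(t)\ge 1+\max\{k,\ \alpha2^{k-1}\}$.*

**Proof:** In any order, the last relevant feature has some position $j\ge k$. The fraction of prefixes of length $j-1$ that are mixed equals the influence of this feature. So at least $\alpha2^{k-1}$ of them are mixed. Any one of them, together with its ancestors, also gives $j\ge k$ mixed prefixes. □

**Example 4.6 One Term and Two Terms.** For $t\in M_{N,k}$, reading the relevant features first gives $k+1$ leaves. Hence $\Lambda(t)=k+1$ and $m^*(t)=\Theta((k+\ln\frac1\delta)/\epsilon)$.

In the function $u_1\cdots u_k+u_{k+1}\cdots u_{2k}$, each of the $2k$ relevant features has influence $2^{1-k}(1-2^{-k})$. Hence $\Lambda\ge2^k$, and every monotone measure needs $\Omega(2^k/\epsilon)$ examples for this two-term formula. □

The strictness in Definition 3.1 is needed for a constant factor. Consider the measure with $d(x,y)=1$ whenever $x\ne y$, and $d(x,x)=0$. For $t\in M_{N,N}$, the rule for ties makes the two label classes a safe partition, although $\Lambda(t)=N+1$.

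A factor of order $N$ is, however, the most that ties can gain. If $g$ is only non-decreasing on the subsets of all $N$ features, (1) still gives a trap of size $\Lambda^1$. Every mixed prefix is an ancestor of a positive leaf, so $\Lambda^1\ge(\Lambda_\pi(t)-1)/N$.

### 4.2 Learning the Order of the Features

The following learner is given no information about the target. It is executable, although we make no claim that it is computationally efficient.

**Definition 4.2 LEX Learning Algorithm**

```
set CB = the set of labelled examples in the sample
for each order π of the features do
    count the prefixes that contain exemplars of both labels
choose an order π with the least count
output the function represented by <CB, λ_π>
```

**Proposition 4.7** *With $\Lambda=\Lambda(t)$, the sample complexity of LEX on $t$ is at most*
$$\left\lceil\frac{3\Lambda+\min(\Lambda,N)\ln N+\ln(1/\delta)}{\epsilon}\right\rceil .$$

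**Proof:** Form the binary tree whose internal nodes are the prefixes counted for the chosen order. In any order, a counted prefix is mixed for $t$. By the choice of order, this tree has at most $\Lambda$ leaves.

Label each leaf with the common label of its exemplars, or with $\bot$ if it has none. This defines $\phi:D_N\to\{0,1,\bot\}$, which agrees with $t$ on the sample. Where $\phi(x)\ne\bot$, the nearest exemplar to $x$ lies in the leaf of $x$, so the hypothesis equals $\phi(x)$. The error is therefore at most $\mu\{x:\phi(x)\ne t(x)\}$.

The labelled tree is specified by a preorder word of length less than $2\Lambda$ over four symbols, together with the features tested on its at most $\min(\Lambda,N)$ levels. There are thus at most $4^{2\Lambda}N^{\min(\Lambda,N)}$ possibilities for $\phi$. Each one which differs from $t$ with probability at least $\epsilon$ agrees with the sample with probability at most $e^{-\epsilon m}$. A union bound gives the result, since $2\ln4<3$. □

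LEX is thus within a factor $O(\log 2N)$ of $m^*(t)$ on every target, and within a constant factor when $\Lambda(t)\ge N\ln N$.

**Example 4.8 A Lexicographic Version of VS-CBR.** For monomials no search is needed. Let $U$ be the set of literals satisfied by all the positive exemplars. VS-CBR gives weight 1 to the features occurring in $U$ and weight 0 to the rest. Suppose instead that each feature $i$ occurring in $U$ is given weight $2^{N-i}$.

Assume that there is a positive exemplar. Let $S$ and $S'$ be the sets of features on which a query and a negative exemplar, respectively, violate $U$. The set $S'$ is non-empty, because $U$ includes the literals of the target. The negative exemplar is at least as near as the positive ones exactly when $w(S\cap S')\ge w(S'\setminus S)$. This holds exactly when the first element of $S'$ lies in $S$.

The hypothesis is therefore a monomial: it is the conjunction of the first literal of $U$ violated by each negative exemplar. It agrees with the sample. If there is no positive exemplar, the hypothesis is identically 0 and again agrees with the sample. A union bound over these $3^N+1$ functions shows that $\lceil(2N+\ln\frac1\delta)/\epsilon\rceil$ examples suffice. □

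## 5 Case-Based Learning with Bounded Weights

Lexicographic weights are spread over an exponential range. This section shows that the spread is necessary, and measures the cost of reducing it.

**Definition 5.1 Range of a Weight Vector.** *The range of $w$ is the ratio of its largest weight to its smallest non-zero weight. For $W\ge1$, $m^*_W(t)$ is the minimum of $m(\sigma_w,t)$ over weight vectors of range at most $W$.*

The lower bounds below allow real weights, while the upper bounds use only integers between 0 and $W$. The results therefore apply both to limited range and to limited precision.

### 5.1 Sample Complexity for Monomial Functions

Let $t\in M_{N,k}$ have relevant features $1,\dots,k$, and put $b=1+\lfloor\log W\rfloor$. Describe a point by the set $S\subseteq\{1,\dots,k\}$ on which it violates $t$. In both proofs the irrelevant features contribute nothing to distances, since they either have weight 0 or are held fixed. The distance from $S$ to a positive point is then $w(S)$, and
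$$d(S,S')=w(S)+w(S'\setminus S)-w(S'\cap S). \tag{2}$$

**Proposition 5.1** *There are integer weights between 0 and $W$ which admit a safe partition with at most $1+k(27/4)^{\lceil k/b\rceil}$ cells.*

**Proof:** Put $r=\lceil k/b\rceil$. Let $w_i=2^{\lfloor(k-i)/r\rfloor}$ for $i\le k$, and let the other weights be 0. No weight exceeds $2^{b-1}\le W$. Each power of two is used at most $r$ times, so
$$\sum_{i\ge j}w_i<2rw_j\qquad(1\le j\le k). \tag{3}$$

**a) The partition.** Define the *head* of a non-empty set $S$ to be its shortest initial segment of weight greater than $w(S)/2$. The positive points form one cell, and the negative points are grouped by their heads.

The positive cell is safe, since its points are at distance 0 from one another and at positive distance from all other points. If a query $S$ and an exemplar $S'$ have the same head, then $w(S'\cap S)>w(S')/2$. By (2), $d(S,S')<w(S)$, so the query is correctly classified as negative.

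**b) The number of heads.** Write the head of $S$ as $A\cup\{j\}$, where $j$ is its last element and $A\subseteq\{1,\dots,j-1\}$. Minimality of the head and (3) give
$$w(A)\le w(S\setminus A)<2rw_j .$$
For $0<z<1$ and fixed $j$, the number of such sets $A$ is at most
$$\sum_{A\subseteq\{1,\dots,j-1\}} z^{w(A)/w_j-2r}
= z^{-2r}\prod_{i<j}\bigl(1+z^{w_i/w_j}\bigr)
\le z^{-2r}\prod_{\ell\ge0}\bigl(1+z^{2^\ell}\bigr)^r
=\left(\frac1{z^2(1-z)}\right)^r .$$
Take $z=2/3$ and sum over $j$. □

**Proposition 5.2** *Every weight vector of range at most $W$ which is positive on the relevant features admits a trap of size at least $\frac k{100}\,2^{k/(50b)}$.*

**Proof:** Since $W<2^b$, the relevant features can be divided into $b$ bands, possibly empty, such that the weights in each band lie in an interval $[u,2u)$.

**a) Probes within a band.** Suppose that a band has $r\ge14$ features, and put $a=\lfloor r/14\rfloor$. Take $a$ disjoint groups of 14 features, and consider the $14^a$ sets containing one feature from each group. For a fixed such set $S$,
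$$\sum_{S'}8^{|S\cap S'|}=21^a .$$
So at most $(21/2)^a$ of the sets meet $S$ in more than $a/3$ features. Greedy selection, as in [Gil52], gives at least $(4/3)^a$ sets whose pairwise intersections have size at most $a/3$. Any two distinct selected sets satisfy
$$w(S'\cap S)<\frac{2ua}3\le w(S'\setminus S). \tag{4}$$
From a band with $1\le r<14$ features, select one singleton.

**b) Combining the bands.** Sets from different bands are disjoint, so they also satisfy $w(S'\cap S)<w(S'\setminus S)$. Fix the irrelevant features at 0. By (2), all the selected sets together form a trap of negative probes, with the positive point $S=\emptyset$ as their common anchor.

Since $\frac1{14}\log\frac43>0.0296$, and $e^y\ge ey$ for all $y$, a band of size $r\ge1$ contributes at least
$$\tfrac34\,2^{0.0096r}\,2^{r/50}\ \ge\ \tfrac r{100}\,2^{r/50}$$
probes. The right-hand side is convex for $r\ge0$ and vanishes at 0. The $b$ bands have average size $k/b$, so Jensen's inequality gives the result. □

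Together with Propositions 3.1 to 3.3, these give:

**Theorem 5.3 Range against Sample Complexity for Monomials.** *For $t\in M_{N,k}$ with $k\ge1$, and $b=1+\lfloor\log W\rfloor$,*
$$\frac1\epsilon\max\left\{\frac{k\,2^{k/(50b)}}{3200},\ \frac12\ln\frac1\delta\right\}
\ <\ m_W^*(t)\ \le\
\left\lceil\frac{1+k(27/4)^{\lceil k/b\rceil}+\ln(1/\delta)}\epsilon\right\rceil .$$

For fixed $\epsilon$ and $\delta$, a sample of size polynomial in $k$ can therefore be made sufficient if and only if $b=\Omega(k/\log k)$. For a sample of linear size, the condition is $b=\Omega(k)$. The case $W=1$ shows that the bounds for $CB2$ in [GB95, Corollaries 5.23 and 5.26] cannot be replaced by any bound subexponential in $k$.

### 5.2 Sample Complexity for Arbitrary Targets

For the hardest targets we can also find the constant in the exponent. Fix $\epsilon$ and $\delta$, and define the worst loss caused by a bounded range:
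$$\Pi(N,W)=\max_{t\in B_N\text{ non-constant}}\ \frac{m^*_W(t)}{m^*(t)} .$$

The lower bound uses a decision list. Let $\mathrm{alt}_N(x)$ be the parity of the number of leading zeros of $x$. All $N$ features are relevant, and the natural order gives $N+1$ leaves. Hence $m^*(\mathrm{alt}_N)=O(N)$.

**Proposition 5.4** *Let $L$ and $q$ be positive integers, and put $s=N/L$. Suppose that $q\le s$. Every strictly positive weight vector of range at most $q^L$ admits a trap for $\mathrm{alt}_N$ of size at least*
$$L\left(2^{s-2}\left(\frac q{es}\right)^q-1\right).$$

**Proof:** Divide the features into $L$ bands, possibly empty, such that weights in the same band differ by a factor of at most $q$.

**a) Construction.** For a non-empty band $I$, put $i=\min I$ and $I'=I\setminus\{i,i+1\}$. Choose a maximal code in $\{0,1\}^{I'}$ which contains the zero word and whose distinct words are at Hamming distance at least $q+1$.

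Each non-zero codeword defines a probe $x$. Place the codeword on $I'$, set $x_{i+1}=1$ if $i<N$, and set all remaining features other than $i$ to 0. The number of leading zeros is $i-1$ or $i$, according to the value of $x_i$. Choose $x_i$ to make $x$ positive. Changing $x_i$ then gives a negative anchor at distance $w_i$.

**b) The trap condition.** Another probe from the same band differs from $x$ on at least $q+1$ features of $I'$. A probe from a different band $J$ is 0 outside $J\cup\{1+\min J\}$, so it has at most one 1 in $I'$. Since $x$ has at least $q+1$ ones in $I'$, these two probes differ on at least $q$ features of $I'$. Each such feature has weight at least $w_i/q$. In both cases the distance is at least $w_i$, as required.

**c) Counting.** Put $z=q/s\le1$ and $\theta=2/(1+z)\in[1,2)$. A Hamming ball of radius $q$ in $n$ dimensions has at most $z^{-q}(1+z)^n$ points. By maximality, a code of length $n$ chosen as above has at least $z^q\theta^n$ words.

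Since $|I'|\ge|I|-2$, the band $I$ contributes at least $z^q\theta^{|I|}/4-1$ probes. This bound also holds for an empty band. By convexity the total is at least $L(z^q\theta^s/4-1)$. Finally, $\theta^s\ge2^se^{-q}$. □

**Theorem 5.5 The Cost of a Bounded Range.** *Fix $\epsilon$ and $\delta$, and let $N\to\infty$.*

1. *If $W=N^c$, where $c>0$ is fixed and is not an integer, then*
$$\log\Pi(N,W)=(1+o(1))\,\frac N{\lceil c\rceil}.$$
2. *If $\beta=\log W$ satisfies $\beta/\log N\to\infty$ and $\beta/N\to0$, then*
$$\log\Pi(N,W)=(1+o(1))\,\frac N\beta\log\frac N\beta .$$

**Proof:** Propositions 3.2 and 4.1, with Corollary 4.4, show that for a positive integer $s$,
$$(s+1)^{\lceil N/s\rceil-1}\le W\quad\Longrightarrow\quad\log\Pi\le s+O(1). \tag{5}$$
In the other direction, suppose that $W\le q^L$ and $q/s\to0$, where $s=N/L$. Then $s\to\infty$, and the trap of Proposition 5.4 has size at least $L\,2^{(1-o(1))s}=N\,2^{(1-o(1))s}$. Propositions 3.1 and 3.3, with $m^*(\mathrm{alt}_N)=O(N)$, give
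$$\log\Pi\ge(1-o(1))\,N/L. \tag{6}$$

**1)** Put $L=\lceil c\rceil$. Since $L-1<c$, (5) applies with $s=\lceil N/L\rceil$ for large $N$. Since $c<L$, (6) applies with $q=\lceil N^{c/L}\rceil=o(N)$.

**2)** Put $\rho=N/\beta$. Both $\rho$ and $\beta/\log\rho$ tend to infinity. For fixed $\gamma>0$, take $s=\lceil(1+\gamma)\rho\log\rho\rceil$. Then
$$\frac Ns\log(s+1)\le\frac{1+o(1)}{1+\gamma}\,\beta,$$
so (5) applies for large $N$. As $\gamma$ is arbitrary, the upper bound follows.

For the lower bound take $q=\lceil\rho\rceil$ and $L=\lceil\beta/\log\rho\rceil$. Then $q^L\ge W$, $N/L=(1+o(1))\rho\log\rho$ and $q=o(N/L)$, so (6) applies. □

For polynomially bounded weights, the exponent thus falls in steps. Raising $W$ from $N^{0.1}$ to $N^{0.9}$ leaves the worst loss at $2^{N-o(N)}$, while raising it to $N^{1.1}$ reduces the loss to $2^{N/2+o(N)}$.

## 6 Case-Based Learning under the Uniform Distribution

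The traps above use distributions chosen to defeat the measure. The experiments of [GB95] and the average-case analysis of [LI93] use the uniform distribution instead. We now show that lexicographic weights are nearly optimal there too. Let $E(\sigma,t,m)$ be the expected error of $CB1(\sigma)$ after $m$ examples, when $\mu$ is uniform.

Write $\hat F(S)$ for the Fourier coefficients of $F=(-1)^t$, so that $\sum_S\hat F(S)^2=1$. We use the following standard identity [ODo14]. If $x$ is uniform and $z$ is independent of $x$, then
$$\Pr[t(x)\ne t(x\oplus z)]=\sum_S\hat F(S)^2\,\Pr[\,|z\cap S|\text{ is odd}\,]. \tag{7}$$
The entropy step in the next proof follows the method of [IMR14].

**Theorem 6.1 Lexicographic Weights in the Average Case.** *Let $\sigma$ be monotone, $m\ge1$ and $0<p<1/2$. Put $M=m^{1/(1-H_2(p))}$. There is a set $J$ of at most $\log M$ features such that, for every target $t$:*

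1. *$t$ differs from some function of the features in $J$ on at most a fraction $E(\sigma,t,m)/p$ of $D_N$;*
2. *for every order $\pi$ which lists $J$ first, and every $m'\ge1$,*
$$E(\lambda_\pi,t,m')\le\frac2p\,E(\sigma,t,m)+e^{-m'/M}.$$

**Proof:** **a) The nearest mismatch set.** Rank all sets $A$ of features by increasing $g(A\cap R)$. Break ties by increasing size, and then in any fixed way. Every set then precedes its proper supersets.

Let $x$ be a uniform query and let $y_1,\dots,y_m$ be the examples. The sets $x\oplus y_j$ are independent and uniform, and are jointly independent of $x$. Let $z$ be the one of least rank. The set of rank $r$ has probability
$$\nu=(1-(r-1)2^{-N})^m-(1-r2^{-N})^m$$
of being $z$. By convexity this is non-increasing in $r$, and it is at most $m2^{-N}$. Writing $\nu(A)=\Pr[z=A]$, we have
$$\nu(A\cup\{i\})\le\nu(A)\le m2^{-N}. \tag{8}$$

The point $x\oplus z$ is a nearest exemplar to $x$. So $x$ is misclassified whenever $t(x)=1$ and $t(x\oplus z)=0$. The pair $(x,x\oplus z)$ has the same distribution as its reverse, and hence
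$$E(\sigma,t,m)\ge\tfrac12\Pr[t(x)\ne t(x\oplus z)]. \tag{9}$$

**b) The set $J$.** Put $p_i=\Pr[i\in z]$ and $J=\{i:p_i<p\}$. By (8), the entropy of $z$ is at least $N-\log m$. Subadditivity of entropy gives $\sum_i(1-H_2(p_i))\le\log m$. Thus $|J|(1-H_2(p))\le\log m$, which is to say $|J|\le\log M$.

**c) The features outside $J$.** Suppose that $S$ contains some $i\notin J$. In each pair of sets $A$, $A\cup\{i\}$ with $i\notin A$, exactly one meets $S$ in an odd number of features. By (8),
$$\Pr[\,|z\cap S|\text{ is odd}\,]\ge\sum_{A\not\ni i}\nu(A\cup\{i\})=p_i\ge p .$$
Equations (7) and (9) now give
$$\tau:=\sum_{S\not\subseteq J}\hat F(S)^2\le\frac2p\,E(\sigma,t,m). \tag{10}$$

**d) The two claims.** Let $G$ be the conditional expectation of $F$ given the features in $J$. The best approximation to $t$ by a function of those features has error
$$\tfrac12\mathbb E(1-|G|)\le\tfrac12\mathbb E(1-G^2)=\tau/2 .$$
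With (10), this proves the first claim.

Under $\lambda_\pi$, distinct mismatch sets have distinct weights. The expected error is therefore exactly (7), applied to the nearest mismatch set $z'$ for $\lambda_\pi$ and $m'$ examples. The terms with $S\not\subseteq J$ contribute at most $\tau$. The remaining terms contribute at most $\Pr[z'\cap J\ne\emptyset]$. Since $J$ comes first in $\pi$, this is the probability that no example agrees with $x$ on $J$, namely $(1-2^{-|J|})^{m'}\le e^{-m'/M}$. □

Choosing $p$ so that $1/(1-H_2(p))\le1+\gamma$ gives:

**Corollary 6.2** *For each $\gamma>0$ there is a constant $C_\gamma$ with the following property. If $E(\sigma,t,m)\le\epsilon$ for a monotone measure $\sigma$ and some $m\ge1$, then some lexicographic measure has expected error at most $C_\gamma\epsilon$ on $t$ at every sample size $m'\ge m^{1+\gamma}\ln(1/\epsilon)$.*

The next example shows that $\gamma$ cannot be taken to be 0.

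**Example 6.3 The Addressing Function.** Let $n$ be a power of two. Let $t$ have $\log n$ address features and $n$ data features, and let its value be that of the addressed data feature. Fix $\epsilon$ and let $n$ grow.

Give the $i$-th data feature weight $1+2^{-i}$, and each address feature weight $n+1$. A random example matches the address of the query and differs on at most $\epsilon n/2$ data features with probability $2^{-(1-H_2(\epsilon/2)+o(1))n}$. For a suitable
$$m=2^{(1-H_2(\epsilon/2)+o(1))n},$$
such an example is present with probability at least $1-\epsilon/2$. In that case the nearest description is unique and has the same two properties. Its mismatch set is independent of the query, so it contains the addressed feature with probability at most $\epsilon/2$. The expected error is therefore at most $\epsilon$.

Now take any lexicographic measure and $m'\ge1$ examples, with nearest mismatch set $z'$. Given $z'$, the probability of error is $1/2$ if $z'$ contains an address feature, and $|z'|/n$ otherwise. In both cases it is at least $1/(2n)$ times the number of data features in $z'$.

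In the lexicographic ranking, runs of $2^{N-j}$ sets alternately omit and contain the $j$-th feature of the order. As in the proof of Theorem 6.1, the probabilities of these runs are non-increasing, and the first is at most $m'2^{-j}$. Their alternating sum is thus at most $m'2^{-j}$. So the $j$-th feature lies in $z'$ with probability at least $1/4$ whenever $j\ge1+\log m'$. It follows that
$$E(\lambda_\pi,t,m')\ge\frac{n-1-\log m'}{8n}.$$

Expected error at most $C\epsilon$ therefore requires $m'\ge2^{(1-8C\epsilon)n-1}$. For any constant $C$, a small enough $\epsilon$ satisfies $8C\epsilon<H_2(\epsilon/2)$. Then $m'\ge m^{1+\gamma}$ for some fixed $\gamma>0$ and all large $n$. □

## 7 Conclusions

For a learner which keeps every case and consults one nearest neighbour, the best distribution-free performance available from a monotone measure is fixed, up to a constant, by the tree size $\Lambda(t)$. The knowledge needed to attain it is an order of the features. Once the order is chosen, neither finer tuning of the weights nor interactions between features can gain more than a constant factor.

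This changes the assessment of weighted feature sums in [GB95] in two ways. The poor performance of $CB2$ on monomials comes from the equality of its weights, and lexicographic weights remove it. On the other hand, a disjunction of two long terms on disjoint features is exponentially hard under every weighting. The benefit of weighting also depends on a wide numerical range, at the rates given in §5.

Under the uniform distribution, Theorem 6.1 shows that a target learnt accurately from $m$ examples is close to a function of $O(\log m)$ features. This is consistent with the experimental finding of [KLY97] that weights beyond 0 and 1 often add little.

The constant in the exponent of Theorem 5.3 remains undetermined. Our lower bounds also do not address learners which discard cases, which vote among several neighbours, or whose measures use the values of features as well as their agreement. Within the framework of [GB95], learning the two-term formula of Example 4.6 from polynomially many examples requires a departure from $CB1$ or from monotone measures.

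## References

[AA91] M K Albert and D W Aha. Analyses of instance-based learning algorithms. In *Proceedings of AAAI-91*, pages 553–558, 1991.

[Ant26] M Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

[BEHW87] A Blumer, A Ehrenfeucht, D Haussler, and M K Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[DBW97] W Daelemans, A van den Bosch, and T Weijters. IGTree: Using trees for compression and classification in lazy learning algorithms. *Artificial Intelligence Review*, 11:407–423, 1997.

[DPR24] M DiCicco, V Podolskii, and D Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740, 2024.

[EHKV89] A Ehrenfeucht, D Haussler, M Kearns, and L Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[GB95] A D Griffiths and D G Bridge. *Inductive Bias in Case-Based Reasoning Systems.* Report, July 1995.

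[GB97a] A D Griffiths and D G Bridge. PAC analyses of a 'similarity learning' IBL algorithm. In *Proceedings of ICCBR-97*. Springer, 1997.

[GB97b] A D Griffiths and D G Bridge. Towards a theory of optimal similarity measures. In *Third UK Workshop on Case-Based Reasoning*, 1997.

[Gil52] E N Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.

[HLT20] P Hajnal, Z Liu, and G Turán. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.

[IMR14] R Impagliazzo, C Moore, and A Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28:173–176, 2014.

[KLY97] R Kohavi, P Langley, and Y Yun. The utility of feature weighting in nearest-neighbor algorithms. In *ECML-97 Poster Papers*, 1997.

[LI93] P Langley and W Iba. Average-case analysis of a nearest neighbor algorithm. In *Proceedings of IJCAI-93*, pages 889–894, 1993.

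[LS94] P Langley and S Sage. Oblivious decision trees and abstract cases. In *AAAI-94 Workshop on Case-Based Reasoning*, 1994.

[MH02] L Martignon and U Hoffrage. Fast, frugal, and fit: Simple heuristics for paired comparison. *Theory and Decision*, 52:29–71, 2002.

[ODo14] R O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[WAM97] D Wettschereck, D W Aha, and T Mohri. A review and empirical evaluation of feature weighting methods for a class of lazy learning algorithms. *Artificial Intelligence Review*, 11:273–314, 1997.

[WG94] S Wess and C Globig. Case-based and symbolic classification algorithms: A case study using version space. In *Topics in Case-Based Reasoning*, Lecture Notes in Computer Science 837, pages 77–91. Springer, 1994.
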